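\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ns}[2]{\|#1\|_{\Sigma_{#2}}}
\newcommand{\nsi}[2]{\|#1\|_{\Sigma_{#2}^{-1}}}
\newcommand{\what}{\widehat w}
\newcommand{\Vhat}{\widehat V}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\phibar}{\bar\phi}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Pacle}{\textsc{Pacle}}
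\newcommand{\Apac}{\textsc{Apac}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\bf\LARGE Offline Actor-Critic without Bellman Closedness:\\[4pt]
Single-Policy Guarantees from Linear Action Values}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zanette, Wainwright and Brunskill showed that a pessimistic actor-critic competes
with every policy covered by an offline dataset, provided that linear functions are
closed under Bellman backups. We prove a guarantee of this kind assuming only that
the action-value functions of Markov policies are approximately linear. The bound is
polynomial whenever the data consist of trajectories, even ones collected adaptively
by unknown policies. It involves the coverage of the comparator alone, and the
algorithm solves only convex programs. Its main ingredient is an anchor policy,
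computed by determinant maximization, along which regression errors do not expand.
For a known behavior policy we obtain a sharper bound and match it, up to logarithmic
factors, with a lower bound. Our uncertainty function averages a norm over states
rather than taking the norm of an average, and we prove that this change cannot be
avoided without closedness.
\end{abstract}

\section{Introduction}

An offline learner must choose a policy from a log of interactions that it cannot
extend. Such a log says little about most policies, so a reasonable goal is to do as
well as every policy that the log does cover. Pessimistic algorithms pursue this goal
by ranking policies according to lower confidence bounds~\cite{JYW21,XCJMA21,ZWB21}.
Appendix~\ref{app:lit} gives further references.

For linear function approximation, a benchmark is the theorem of Zanette, Wainwright
and Brunskill~\cite{ZWB21}. After $T$ iterations, their actor-critic \Pacle{} returns
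a policy $\pi_{\rm P}$ such that, with high probability and for all comparators $\pi$
at once,
\begin{equation}\label{eq:zwb}
V_1^\pi(s_1)-V_1^{\pi_{\rm P}}(s_1)\lesssim
\sum_{h=1}^H\alpha_h\nsi{\phibar_h^\pi}{h}+\sum_{h=1}^H\nu_h
+H\sqrt{\frac{\log|\A|}{T}},
\qquad \alpha_h=\Ot(\sqrt d)+\nu_h\sqrt{n_h}.
\end{equation}
Here $\phibar_h^\pi\in\R^d$ is the mean feature of $\pi$ at stage $h$, and $\Sigma_h$
is the cumulative covariance of the $n_h$ samples at that stage. The \emph{closedness
error} $\nu_h$ measures how far the Bellman backups of linear functions are from
being linear. It does not decrease with more data, and it can be of constant order
even when every action-value function $Q^\pi$ is exactly linear. In this paper we
replace it by the error in representing the functions $Q^\pi$.

\subsection{Overview and our contributions}

Without closedness, least squares can amplify errors geometrically from one stage to
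the next, and for some well-conditioned datasets every algorithm needs exponentially
many samples~\cite{WFK21}. Recent papers avoid this obstruction by using independent
complete trajectories from one Markov policy~\cite{TWS24,TST26,Zhe26}. Their main
guarantees assume that the data cover \emph{all} policies, which is the assumption
that the bound~\eqref{eq:zwb} was designed to avoid.

\paragraph{Anchoring:}
From the data we compute a policy, called the anchor, whose features at the observed
successor states have covariance dominated by that of the data. The actor departs
from the anchor only when it can certify a gain, and the critic credits it with the
certified gain and no more. The critic's target is then the value of some policy, up
to the estimation error evaluated at the anchor. That value has a linear backup, and
covariance domination keeps the estimation error from expanding.

\paragraph{Contributions:}
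Theorem~\ref{thm:main} is a bound that holds for all comparators at once, under the
adaptive data model of~\cite{ZWB21}, with no closedness error and no coverage
assumption. It depends on a checkable constant $\kappa$ of the dataset, which equals
one for trajectories. Corollary~\ref{cor:both} combines it with~\eqref{eq:zwb}, so
that one procedure attains the smaller of the two bounds.
Corollary~\ref{cor:conc} derives a polynomial sample complexity under single-policy
concentrability, and shows that separate samples from the stagewise marginals of a
behavior policy can take the place of trajectories. Theorem~\ref{thm:known} gives a
sharper rate for a known behavior policy. Theorem~\ref{thm:lower} shows that this
rate is optimal, and that the uncertainty function in~\eqref{eq:zwb} is unattainable
in our setting.

Section~\ref{sec:background} sets up the problem and Section~\ref{sec:alg} describes
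the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs}
proves Theorem~\ref{thm:main}, and Section~\ref{sec:discussion} lists what remains
open. The remaining proofs are in the appendices.

\subsection{Notation}
We write $[H]=\{1,\dots,H\}$ and $\|x\|_M=\sqrt{x^\top Mx}$, and use $\preceq$ for the
semidefinite order. The letter $c$ denotes a universal constant that may change
between occurrences, and $\lesssim$ hides such a constant. The symbol $\Ot$ also
hides logarithmic factors in the problem parameters and in $1/\delta$, where
$\delta\in(0,1)$ is a failure probability.

\section{Background and problem formulation}\label{sec:background}

\subsection{Markov decision processes}

Consider a Markov decision process (MDP) with horizon $H$, a measurable state space,
a finite action set $\A$, initial state $s_1$, mean rewards $r_h$ and transition
kernels $P_h$. Let $\Pi$ be the set of all stochastic Markov policies, and let
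$Q_h^\pi$ and $V_h^\pi$ be their value functions, normalized so that $|Q_h^\pi|\le1$.
We write $\E_\pi$ for the expectation over a trajectory $(S_h,A_h)_{h\in[H]}$ of $\pi$
started at $s_1$. For a bounded function $F$ of the state, set
\[
(\T_hF)(s,a)=r_h(s,a)+\E_{S'\sim P_h(s,a)}F(S').
\]
The learner knows features $\phi_h(s,a)\in\R^d$ with $\|\phi_h(s,a)\|_2\le1$. Define
\[
\phi_h(s,\pi)=\sum_a\pi_h(a\mid s)\phi_h(s,a),\qquad
\phibar_h^\pi=\E_\pi\phi_h(S_h,\pi),\qquad
K_h(s)=\mathrm{conv}\{\phi_h(s,a):a\in\A\}.
\]

\subsection{Assumptions on data generation}

We use the data model of~\cite{ZWB21}.

\begin{assumption}[Data generation]\label{asm:data}
The dataset is a sequence of samples $(h_i,s_i,a_i,r_i,s_i^+)$, with at most $N$
samples per stage. There is a filtration $(\mathcal F_i)$ such that $(h_i,s_i,a_i)$
and all earlier samples are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the
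variable $r_i-r_{h_i}(s_i,a_i)$ is centered and $1$-sub-Gaussian, and
$s_i^+\sim P_{h_i}(s_i,a_i)$.
\end{assumption}

Let $I_h=\{i:h_i=h\}$, with $I_0=\emptyset$, and let $\phi_i=\phi_{h_i}(s_i,a_i)$. For
a ridge parameter $\lambda>0$, put
\[
\Sigma_h=\lambda I+\sum_{i\in I_h}\phi_i\phi_i^\top .
\]
The next definition compares the states reached from one stage with the data
available at the following stage.

\begin{definition}[Linked data]\label{def:linked}
For $\kappa\ge1$, the dataset is \emph{$\kappa$-linked} if for every $h\in[H]$ there
are points $z_i\in K_h(s_i^+)$, $i\in I_{h-1}$, such that
$\lambda I+\sum_{i\in I_{h-1}}z_iz_i^\top\preceq\kappa^2\Sigma_h$.
\end{definition}

This condition can be checked by a semidefinite program. It is not a coverage
condition: by part (b) below, it holds with $\kappa=1$ for a single trajectory. For a
behavior policy $\mu$, possibly history dependent, let $\mu_h$ denote the law of
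$(S_h,A_h)$. By \emph{stagewise samples} from $\mu$ we mean $N$ transitions per stage,
all independent, with $(s_i,a_i)\sim\mu_h$ for $i\in I_h$.

\begin{proposition}\label{prop:linked}
\begin{enumerate}
\item[(a)] Every dataset is $\sqrt{1+N/\lambda}$-linked.
\item[(b)] Every dataset made of trajectories that run until stage $H$ is $1$-linked,
however the actions were chosen.
\item[(c)] If $\lambda\ge3H^2\log(4dH/\delta)$, then stagewise samples are
$(1+1/H)$-linked with probability at least $1-\delta$.
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:linked}.

\subsection{The function class assumption}

\begin{assumption}[Linear $Q^\pi$]\label{asm:lin}
There are known $B\ge1$ and $\eps\in[0,1]$ such that, for every $\pi\in\Pi$ and
$h\in[H]$, some $w\in\R^d$ satisfies
\begin{equation}\label{eq:lin}
\|w\|_2\le B\qquad\text{and}\qquad\|\ip{\phi_h}{w}-Q_h^\pi\|_\infty\le\eps .
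\end{equation}
\end{assumption}

Let $W_h$ be the set of all $w$ that satisfy~\eqref{eq:lin} for some $\pi\in\Pi$. The
learner does not know $W_h$.

Assumption~\ref{asm:lin} is the standard all-policy realizability
condition~\cite{WFK21,WGS23,TWS24}. It holds in low-rank MDPs, and whenever the linear
class is closed under the evaluation operators of all policies. The converse fails:
the chain in~\cite[Appendix B.2]{ZWB21} has $\eps=0$ but is not closed. The errors
$\nu_h$ in~\eqref{eq:zwb} refer to soft-max policies only, so we do not claim that
they control $\eps$. Corollary~\ref{cor:both} covers both situations.

\section{The Anchored Pessimistic Actor-Critic}\label{sec:alg}

Our method, \Apac{} for short, makes one backward pass over the stages. Fix $\lambda$
and $\kappa$ in advance, and suppose that the dataset is $\kappa$-linked. With $c_0$ a
sufficiently large universal constant, set
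\begin{equation}\label{eq:beta}
\iota=\log\frac{2dHNB\kappa^H(\lambda+\lambda^{-1})}{\delta},\qquad
\zeta=c_0d\sqrt\iota+\sqrt\lambda B+2\eps\sqrt N,\qquad
\beta_h=\zeta+\kappa\beta_{h+1},
\end{equation}
where $\beta_{H+1}=0$. If $\kappa\le1+1/H$, then $\beta_h\le eH\zeta$.

\subsection{The Anchor: Determinant Maximization}

At stage $h$, solve
\begin{equation}\label{eq:maxdet}
\max_{u_i\in K_h(s_i^+),\ i\in I_{h-1}}\ \log\det Y(u)
\quad\text{subject to}\quad
Y(u):=\kappa^2\Sigma_h-\sum_{i\in I_{h-1}}u_iu_i^\top\succ0 .
\end{equation}
Let $M_h$ be the inverse of the optimal $Y(u)$. The anchor at an arbitrary state $s$
is the point
\begin{equation}\label{eq:anchor}
x_h(s)=\argmin_{x\in K_h(s)}\ x^\top M_hx .
\end{equation}
Thus a single $d\times d$ matrix defines the anchor at all states, including those
that are absent from the data.

\subsection{The Critic: Least Squares}

The critic uses the regression operator
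\[
\Reg_h(F)=\Sigma_h^{-1}\sum_{i\in I_h}\phi_i\,\big[r_i+F(s_i^+)\big],
\]
and returns $\what_h=\Reg_h(\Vhat_{h+1})$, starting from $\Vhat_{H+1}=0$.

\subsection{The Actor: Certified Improvement}

At state $s$, the actor computes the largest gain over the anchor that it can certify:
\begin{equation}\label{eq:actor}
G_h(s)=\max_{y\in K_h(s)}\Big\{\ip{y-x_h(s)}{\what_h}-\beta_h\nsi{y-x_h(s)}{h}\Big\}.
\end{equation}
It plays an action distribution $\pihat_h(\cdot\mid s)$ whose mean feature attains the
maximum, say the one of least Euclidean norm. The value passed to the critic is
\begin{equation}\label{eq:vhat}
\Vhat_h(s)=\ip{x_h(s)}{\what_h}+G_h(s).
\end{equation}

\begin{algorithm}[h]
\caption{\Apac}
\begin{algorithmic}[1]
\State \textbf{Input:} a $\kappa$-linked dataset and the radii~\eqref{eq:beta}. Set
$\Vhat_{H+1}=0$.
\For{$h=H,\dots,1$}
\State Anchor: compute $M_h$ from~\eqref{eq:maxdet} and define $x_h$
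by~\eqref{eq:anchor}.
\State Critic: set $\what_h=\Reg_h(\Vhat_{h+1})$.
\State Actor: define $\pihat_h$ and $\Vhat_h$ by~\eqref{eq:actor} and~\eqref{eq:vhat}.
\EndFor
\State \textbf{Return:} $\pihat$ and the certificate
$L=\Vhat_1(s_1)-\beta_1\nsi{x_1(s_1)}{1}-2H\eps$.
\end{algorithmic}
\end{algorithm}

By a Schur complement, \eqref{eq:maxdet} is a determinant maximization under a linear
matrix inequality~\cite{VBW98}, with $O(N|\A|+d^2)$ variables. The
programs~\eqref{eq:anchor} and~\eqref{eq:actor} are second-order cone programs. They
are solved only at $s_1$, at the successor states in the data, and at the states met
when $\pihat$ is executed. The algorithm therefore consists of polynomially many
convex programs of polynomial size. As in~\cite{ZWB21}, the analysis treats them as
solved exactly.

\section{Main results}\label{sec:main}

Our bound is expressed through the uncertainty function
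\[
\U(\pi)=4\sum_{h=1}^H\beta_h\Big\{\E_\pi\nsi{\phi_h(S_h,\pi)}{h}
+\sqrt d\,\nsi{\phibar_h^\pi}{h}\Big\},
\]
which involves only the features that $\pi$ itself encounters.

\subsection{A guarantee for APAC}

\begin{theorem}[A guarantee without closedness]\label{thm:main}
Under Assumptions~\ref{asm:data} and~\ref{asm:lin}, the following holds with
probability at least $1-\delta$. If the dataset is $\kappa$-linked, then the output of
\Apac{} satisfies
\begin{equation}\label{eq:main}
V_1^\pi(s_1)-V_1^{\pihat}(s_1)\ \le\ V_1^\pi(s_1)-L\ \le\ \U(\pi)+8H\eps
\qquad\text{for all }\pi\in\Pi .
\end{equation}
In particular, for trajectory data one may take $\kappa=1$ and $\lambda=B^{-2}$, which
gives $\beta_h\le\Ot(dH)+2H\eps\sqrt N$.
\end{theorem}

The comparator may depend on the data. When $B=1$ and $\lambda=1$, the matrices
$\Sigma_h$ are those of~\eqref{eq:zwb}. For general datasets $\beta_1$ can grow like
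$\kappa^{H-1}$. Some exponential factor is necessary there, because the datasets
of~\cite{WFK21} are well conditioned and yet require exponentially many samples under
Assumption~\ref{asm:lin} with $\eps=0$.

\Pacle{} also produces a lower bound on the value of its output, so the two methods
can be combined.

\begin{corollary}[The smaller of the two bounds]\label{cor:both}
In the setting of Theorem~\ref{thm:main}, suppose that upper bounds $\nu_h$ on the
closedness errors are also given, as in~\cite{ZWB21}. There is a procedure that, with
probability at least $1-2\delta$, satisfies~\eqref{eq:zwb} for all $\pi$ and, if the
dataset is $\kappa$-linked, also has gap at most $\U(\pi)+8H\eps$ for all $\pi$.
\end{corollary}

Assumption~\ref{asm:lin} always holds with $\eps=1$. Hence Corollary~\ref{cor:both}
contains Theorem~1 of~\cite{ZWB21} up to constants. When $\eps=0$, it also has
vanishing error on problems where the right side of~\eqref{eq:zwb} stays bounded away
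from zero.

For data from a fixed behavior policy $\mu$, the guarantee can be stated in terms of
density ratios. Let $\rho_h^\pi$ be the density of the law of $(S_h,A_h)$ under $\pi$
with respect to $\mu_h$. Put $C_\pi=\max_h\E_{\mu_h}[(\rho_h^\pi)^2]$, with
$C_\pi=\infty$ if a density does not exist. Note that
$1\le C_\pi\le\max_h\|\rho_h^\pi\|_\infty$.

\begin{corollary}[Single-policy concentrability]\label{cor:conc}
Let Assumption~\ref{asm:lin} hold, and let $\mu$ be unknown and possibly history
dependent.
\begin{enumerate}
\item[(a)] Given $N$ independent trajectories of $\mu$, run \Apac{} with $\kappa=1$
and $\lambda=B^{-2}$. With probability at least $1-3\delta$, for all $\pi\in\Pi$,
\[
V_1^\pi(s_1)-V_1^{\pihat}(s_1)\le
H^2\sqrt{C_\pi d}\,\Big\{\frac{\Ot(d)}{\sqrt N}+c\,\eps\Big\}.
\]
\item[(b)] Given stagewise samples from $\mu$, take $\kappa=1+1/H$ and
$\lambda=3H^2\log(4dH/\delta)$. The same bound holds with $\Ot(d+BH)$ in place of
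$\Ot(d)$.
\end{enumerate}
\end{corollary}
\noindent Both corollaries are proved in Appendix~\ref{app:cor}.

\subsection{A sharper guarantee for a known behavior policy}

A known Markov behavior policy can itself serve as the anchor. The relevant
uncertainty is then
\[
\U_\mu(\pi)=\sum_{h=1}^H\E_\pi\nsi{\phi_h(S_h,\pi)-\phi_h(S_h,\mu)}{h}.
\]
In this subsection and the next we take $B=\lambda=1$, as in~\cite{ZWB21}, and
$\eps=0$.

\begin{theorem}[Known behavior policy]\label{thm:known}
Let Assumption~\ref{asm:lin} hold with $B=1$ and $\eps=0$. Suppose that the data are
$N$ independent trajectories of a known $\mu\in\Pi$, where $N$ is a multiple of $2H$.
With probability at least $1-\delta$, the variant of \Apac{} in
Appendix~\ref{app:known} returns a policy $\pihat$ such that
\[
V_1^\pi(s_1)-V_1^{\pihat}(s_1)\le c\,\sqrt{dH}\,\log^2(10dH/\delta)\;\U_\mu(\pi)
\qquad\text{for all }\pi\in\Pi .
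\]
\end{theorem}
\noindent Since $\U_\mu(\mu)=0$, on this event the output is at least as good as $\mu$.

\subsection{Lower bounds}

Our bounds differ from~\eqref{eq:zwb} in two ways. The expectation over states sits
outside the norm, and the leading factor grows with $H$. Both differences are forced.

\begin{theorem}[Information-theoretic lower bounds]\label{thm:lower}
In both parts below, the MDPs share their features and satisfy
Assumption~\ref{asm:lin} with $B=1$ and $\eps=0$. The data are $N$ independent
trajectories of a known Markov policy $\mu$.
\begin{enumerate}
\item[(a)] There are two MDPs with $d=H=|\A|=2$, each with an optimal policy
$\pi^\star$ such that, for every $N$,
\[
\sum_h\nsi{\phibar_h^{\pi^\star}}{h}\le\frac2{\sqrt N}
\qquad\text{and}\qquad
\sum_h\nsi{\phibar_h^{\pi^\star}-\E_{\pi^\star}\phi_h(S_h,\mu)}{h}\le\frac2{\sqrt N}.
\]
Every algorithm has expected suboptimality at least $1/8$ on one of them.
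\item[(b)] For all $d$, $H$ and $N\ge d^2H$, there is a family of MDPs, each with an
optimal policy satisfying $\E\,\U_\mu(\pi^\star)\le2\sqrt{d/N}$. Every algorithm has
expected suboptimality at least $\frac1{16}\sqrt{dH}\cdot\sqrt{d/N}$ on one of them.
\end{enumerate}
\end{theorem}

Part (a) rules out any vanishing bound in terms of mean features alone, whatever its
dependence on $d$ and $H$. Part (b) shows that the factor $\sqrt{dH}$ in
Theorem~\ref{thm:known} is optimal up to logarithms. The proof is in
Appendix~\ref{app:lower}.

\subsection{Comparison to related work}

Golowich and Moitra~\cite{GM24} extended~\eqref{eq:zwb} to low inherent Bellman error,
which is closedness under the greedy backup. Jin, Yang and Wang~\cite{JYW21} proved a
bound with the expectation outside the norm, as in $\U$, for low-rank MDPs. Neither
result applies under Assumption~\ref{asm:lin} alone.

The first polynomial sample bound for trajectory data under Assumption~\ref{asm:lin}
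is due to Tkachuk, Weisz and Szepesv\'ari~\cite{TWS24}. It builds on the
state-skipping construction of~\cite{WGS23}, and it leaves computational efficiency
open. Tkachuk, Szepesv\'ari and Tan~\cite{TST26} sharpened it to
$\Ot(C^3d^3H^7/\Delta^2)$ trajectories for accuracy $\Delta$, where values lie in
$[0,H]$ and $C=\sup_\pi\max_h\|\rho_h^\pi\|_\infty$. On that scale,
Corollary~\ref{cor:conc}(a) needs
\[
\Ot\big(C_{\pi^\star}\,d^3H^6/\Delta^2\big)
\]
trajectories. Here $C_{\pi^\star}\le C$, and $C_{\pi^\star}$ can be constant while $C$
is infinite. The corollary also tolerates misspecification of order
$\Delta/(H^2\sqrt{C_{\pi^\star}d})$, compared with $\Ot(\Delta^2/(C^2H^5d^2))$
in~\cite{TWS24}.

The closest work is the recent preprint of Zheng~\cite{Zhe26}. It gives a
computationally efficient algorithm for independent complete trajectories of an
unknown Markov policy under all-policy occupancy coverage, together with a variant
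under covariance coverage. Its stopped-return targets are the values of a
\emph{witness policy}. Lemma~\ref{lem:witness} below is a form of the same idea, and
we claim no priority for it. What we add is the anchor. It allows one-step targets,
and with them a guarantee against every comparator with no coverage hypothesis, for
adaptive and non-Markov collection, and for data that contain no trajectories. Our
comparison with~\cite{Zhe26} rests on the results announced in its abstract, and we
make no claim about the relative exponents of $d$ and $H$.

\section{Proofs}\label{sec:proofs}

We now prove Theorem~\ref{thm:main}. We first analyze one step of the critic, then one
step of the actor, and finally combine the two by backward induction. All statements
about the algorithm assume that the dataset is $\kappa$-linked.

\subsection{Critic's Analysis}

\subsubsection{Functions with linear backups}

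Call a measurable function $F$ of the state \emph{admissible at stage $h$} if, for some
$w\in W_h$,
\[
\min_a\ip{\phi_h(s,a)}{w}\le F(s)\le\max_a\ip{\phi_h(s,a)}{w}\qquad\text{for all }s .
\]
At stage $H+1$, only the zero function is admissible. Every admissible function
satisfies $|F|\le1+\eps\le2$.

\begin{lemma}[Witness policy]\label{lem:witness}
If $F$ is admissible at stage $h+1$, then some $w'\in W_h$ satisfies
$\|\ip{\phi_h}{w'}-\T_hF\|_\infty\le2\eps$.
\end{lemma}
\begin{proof}
For $h=H$ we have $\T_H0=Q_H^\pi$ for any $\pi$. For $h<H$, let $w\in W_{h+1}$ be the
vector in the definition of admissibility, and let $\pi$ be a policy for which $w$
satisfies~\eqref{eq:lin}. Define $\pi'$ to equal $\pi$ except at stage $h+1$. There it
mixes a minimizing and a maximizing action so that
$\ip{\phi_{h+1}(s,\pi')}{w}=F(s)$. Since $Q_{h+1}^{\pi'}=Q_{h+1}^\pi$, we get
$\|V_{h+1}^{\pi'}-F\|_\infty\le\eps$, and hence
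$\|Q_h^{\pi'}-\T_hF\|_\infty\le\eps$. Now apply Assumption~\ref{asm:lin} to $\pi'$.
\end{proof}

\subsubsection{Errors do not expand along the anchor}

\begin{lemma}[Covariance domination]\label{lem:anchor}
The maximum in~\eqref{eq:maxdet} is attained, and
\[
\sum_{i\in I_{h-1}}x_h(s_i^+)x_h(s_i^+)^\top\preceq\kappa^2\Sigma_h,
\qquad
\frac{I}{\kappa^2(\lambda+N)}\preceq M_h\preceq\frac d\lambda I .
\]
\end{lemma}
\begin{proof}
The set of $u$ with $Y(u)\succeq0$ is compact. It contains the point $z$ of
Definition~\ref{def:linked}, at which $Y(z)\succeq\lambda I$. Hence $\det Y$ attains a
positive maximum at some $u$, and $Y(u)\succ0$.

Moving $u_i$ toward a point $y\in K_h(s_i^+)$ changes the objective at rate
$-2u_i^\top M_h(y-u_i)$, which must be nonpositive. This is the optimality condition
of the strictly convex problem~\eqref{eq:anchor}, so $u_i=x_h(s_i^+)$. The first claim
now follows from $Y(u)\succ0$.

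The lower bound on $M_h$ follows from $Y(u)\preceq\kappa^2(\lambda+N)I$. For the upper
bound, use $u_i^\top M_hu_i\le z_i^\top M_hz_i$ to obtain
$d=\tr(M_hY(u))\ge\tr(M_hY(z))\ge\lambda\tr M_h$.
\end{proof}

Let $\Phi$ be the matrix with rows $\phi_i^\top$, $i\in I_h$. Since
$\Phi\Sigma_h^{-1}\Phi^\top\preceq I$, any real numbers $b_i$ satisfy
\begin{equation}\label{eq:proj}
\Big\|\sum_{i\in I_h}\phi_ib_i\Big\|_{\Sigma_h^{-1}}^2\le\sum_{i\in I_h}b_i^2 .
\end{equation}
In particular, $\ns{\Reg_h(F)-\Reg_h(F')}{h}^2\le\sum_{i\in I_h}(F-F')(s_i^+)^2$.
Together with Lemma~\ref{lem:anchor}, this gives two implications for $h<H$,
$v\in\R^d$ and $\gamma\ge0$:
\begin{align}
F-F'=\ip{x_{h+1}}{v}
&\quad\Longrightarrow\quad
\ns{\Reg_h(F)-\Reg_h(F')}{h}\le\kappa\ns{v}{h+1},\label{eq:nonexp}\\
|F-F'|\le\gamma\nsi{x_{h+1}}{h+1}
&\quad\Longrightarrow\quad
\ns{\Reg_h(F)-\Reg_h(F')}{h}\le\kappa\gamma\sqrt d .\label{eq:trace}
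\end{align}
The second uses
$\sum_{i\in I_h}\nsi{x_{h+1}(s_i^+)}{h+1}^2\le
\tr(\Sigma_{h+1}^{-1}\kappa^2\Sigma_{h+1})=\kappa^2d$.

\subsubsection{Critic's guarantee under a good event}

We need concentration over a deterministic class that contains every target used in
the proof. Let
\[
D=\max\{B+\beta_1/\sqrt\lambda,\ d/\lambda,\ \kappa^2(\lambda+N)\},
\]
and let $x_M(s)$ be the minimizer of $x^\top Mx$ over $K_h(s)$. Define $\Vc_h$ as the
class of functions
\begin{multline}\label{eq:class}
s\mapsto\min\Big\{\max_a\ip{\phi_h(s,a)}{w},\ \
\ip{x_M(s)}{w}+b\,\|Jx_M(s)\|_2\\
+\max_{y\in K_h(s)}\big[\ip{y-x_M(s)}{v}-\|J(y-x_M(s))\|_2\big]\Big\},
\end{multline}
where $w\in W_h$, $\|v\|_2\le D$, $D^{-1}I\preceq M\preceq DI$, $J\in\R^{d\times d}$
has $\|J\|_{\rm op}\le D$, and $b\in\{0,2\}$. Put $\Vc_{H+1}=\{0\}$. Both arguments of
the minimum are at least $\ip{x_M(s)}{w}$, so every member of $\Vc_h$ is admissible.

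For $i\in I_h$, let $\eta_i(F)=r_i+F(s_i^+)-(\T_hF)(s_i,a_i)$. Define the good event
\[
\Good=\Big\{\Big\|\sum_{i\in I_h}\phi_i\eta_i(F)\Big\|_{\Sigma_h^{-1}}
\le c_0d\sqrt\iota\quad\text{for all }h\in[H]\text{ and }F\in\Vc_{h+1}\Big\}.
\]

\begin{lemma}\label{lem:good}
For a sufficiently large universal $c_0$, we have $\mathbb P(\Good)\ge1-\delta$.
\end{lemma}
\noindent The proof is a covering argument, given in Appendix~\ref{app:good}.

\begin{proposition}[Critic's guarantee]\label{prop:critic}
On $\Good$, for every $h\in[H]$ and $F\in\Vc_{h+1}$ there is $w'\in W_h$ with
\[
\|\ip{\phi_h}{w'}-\T_hF\|_\infty\le2\eps
\qquad\text{and}\qquad
\ns{\Reg_h(F)-w'}{h}\le\zeta .
\]
\end{proposition}
\begin{proof}
Take $w'$ from Lemma~\ref{lem:witness}, and write
\[
\Sigma_h(\Reg_h(F)-w')=\sum_{i\in I_h}\phi_i\eta_i(F)
+\sum_{i\in I_h}\phi_i\big[(\T_hF)(s_i,a_i)-\ip{\phi_i}{w'}\big]-\lambda w' .
\]
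In the $\Sigma_h^{-1}$-norm, the first term is at most $c_0d\sqrt\iota$ on $\Good$. The
second is at most $2\eps\sqrt N$ by~\eqref{eq:proj}, and the third is at most
$\sqrt\lambda B$.
\end{proof}

\subsection{Actor's Analysis}

Given $w_h\in W_h$, define an idealized version of $\Vhat_h$ by
\begin{equation}\label{eq:F}
F_h(s)=\ip{x_h(s)}{w_h}+G_h(s).
\end{equation}
The gain $G_h$ is still the one computed from $\what_h$. Consequently
\begin{equation}\label{eq:diff}
\Vhat_h-F_h=\ip{x_h}{\what_h-w_h},
\end{equation}
which is exactly the form of error covered by~\eqref{eq:nonexp}.

\begin{proposition}[Actor's guarantee]\label{prop:actor}
Suppose that $w_h\in W_h$ and $\ns{\what_h-w_h}{h}\le\beta_h$. Then, for all $s$ and
all $y\in K_h(s)$,
\begin{gather}
\ip{x_h(s)}{w_h}\le F_h(s)\le\ip{\phi_h(s,\pihat)}{w_h},\label{eq:sandwich}\\
\ip{y}{w_h}-F_h(s)\le2\beta_h\nsi{y-x_h(s)}{h}.\label{eq:loss}
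\end{gather}
Moreover, $\Vc_h$ contains both $F_h$ and the function
\[
F_h^+(s)=\min\Big\{\max_a\ip{\phi_h(s,a)}{w_h},\ F_h(s)+2\beta_h\nsi{x_h(s)}{h}\Big\}.
\]
\end{proposition}
\begin{proof}
Write $x=x_h(s)$. By Cauchy--Schwarz, the objective of~\eqref{eq:actor} at $y$ lies
between $\ip{y-x}{w_h}-2\beta_h\nsi{y-x}{h}$ and $\ip{y-x}{w_h}$. The lower estimate
gives~\eqref{eq:loss}, and the case $y=x$ is the left inequality
in~\eqref{eq:sandwich}. The upper estimate at the maximizer $y=\phi_h(s,\pihat)$ gives
the right inequality.

Now take $w=w_h$, $v=\what_h$, $M=M_h$ and $J=\beta_h\Sigma_h^{-1/2}$
in~\eqref{eq:class}. These parameters are in range, by Lemma~\ref{lem:anchor} and
$\Sigma_h\succeq\lambda I$. The choice $b=2$ gives $F_h^+$. The choice $b=0$ gives
$F_h$, by~\eqref{eq:sandwich}.
\end{proof}

\subsection{Combining the pieces}

We work on $\Good$. The rest of the argument is deterministic.

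\paragraph{Backward induction:}
Set $F_{H+1}=0$. For $h=H,\dots,1$, we construct $w_h\in W_h$ such that
\begin{equation}\label{eq:induct}
\|\ip{\phi_h}{w_h}-\T_hF_{h+1}\|_\infty\le2\eps,\qquad
\ns{\Reg_h(F_{h+1})-w_h}{h}\le\zeta,\qquad
\ns{\what_h-w_h}{h}\le\beta_h,
\end{equation}
and such that $F_h$, defined by~\eqref{eq:F}, lies in $\Vc_h$.

Given $F_{h+1}\in\Vc_{h+1}$, Proposition~\ref{prop:critic} supplies $w_h$ with the
first two properties. If $h=H$, the third property is the same as the second. If
$h<H$, then~\eqref{eq:diff} and~\eqref{eq:nonexp} give
\[
\ns{\what_h-w_h}{h}\le\ns{\Reg_h(\Vhat_{h+1})-\Reg_h(F_{h+1})}{h}+\zeta
\le\kappa\beta_{h+1}+\zeta=\beta_h .
\]
Proposition~\ref{prop:actor} then shows that $F_h\in\Vc_h$, which completes the step.

\paragraph{Validity of the certificate:}
For any $\pi\in\Pi$, telescoping gives
\[
V_1^\pi(s_1)-F_1(s_1)=\sum_{h=1}^H\E_\pi[(\T_hF_{h+1})(S_h,A_h)-F_h(S_h)].
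\]
Set $\ell_h(\pi)=\E_\pi[\ip{\phi_h(S_h,\pi)}{w_h}-F_h(S_h)]$. By~\eqref{eq:induct},
\begin{equation}\label{eq:tele}
\Big|V_1^\pi(s_1)-F_1(s_1)-\sum_{h=1}^H\ell_h(\pi)\Big|\le2H\eps .
\end{equation}
By~\eqref{eq:sandwich} we have $\ell_h(\pihat)\ge0$, and by~\eqref{eq:diff} we have
$|\Vhat_1(s_1)-F_1(s_1)|\le\beta_1\nsi{x_1(s_1)}{1}$. Therefore
\begin{equation}\label{eq:cert}
V_1^{\pihat}(s_1)\ \ge\ F_1(s_1)-2H\eps\ \ge\ L\ \ge\
F_1(s_1)-2\beta_1\nsi{x_1(s_1)}{1}-2H\eps .
\end{equation}
This proves the first inequality in~\eqref{eq:main}.

\paragraph{Removing the anchor from the bound:}
Inequality~\eqref{eq:loss} involves the uncertainty of the anchor at the states
visited by $\pi$. We charge this uncertainty to the features of $\pi$ one stage
earlier.

Fix $h\ge2$. For $y\in K_h(s)$ we have
$\ip{y}{w_h}-F_h^+(s)\le2\beta_h\nsi{y}{h}$. Indeed, the left side is nonpositive if
the first term attains the minimum defining $F_h^+(s)$. Otherwise the claim follows
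from~\eqref{eq:loss} and the triangle inequality. Hence
\begin{equation}\label{eq:split}
\ell_h(\pi)\le2\beta_h\E_\pi\nsi{\phi_h(S_h,\pi)}{h}+\E_\pi[(F_h^+-F_h)(S_h)] .
\end{equation}
Apply Proposition~\ref{prop:critic} to $F_h^+\in\Vc_h$, and call the resulting vector
$w_{h-1}^+$. Since $0\le F_h^+-F_h\le2\beta_h\nsi{x_h}{h}$, the
bounds~\eqref{eq:trace} and~\eqref{eq:induct} give
\[
\ns{w_{h-1}^+-w_{h-1}}{h-1}\le2\zeta+2\kappa\beta_h\sqrt d\le2\sqrt d\,\beta_{h-1}.
\]
It follows that
\begin{align}
\E_\pi[(F_h^+-F_h)(S_h)]
&=\E_\pi[(\T_{h-1}F_h^+-\T_{h-1}F_h)(S_{h-1},A_{h-1})]\notag\\
&\le\ip{\phibar_{h-1}^\pi}{w_{h-1}^+-w_{h-1}}+4\eps
\ \le\ 2\sqrt d\,\beta_{h-1}\nsi{\phibar_{h-1}^\pi}{h-1}+4\eps .\label{eq:back}
\end{align}

At the first stage, $M_1=(\kappa^2\Sigma_1)^{-1}$, so
$\nsi{x_1(s_1)}{1}\le\nsi{\phibar_1^\pi}{1}$. With~\eqref{eq:loss}, this yields
\begin{equation}\label{eq:first}
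\ell_1(\pi)+2\beta_1\nsi{x_1(s_1)}{1}\le6\beta_1\nsi{\phibar_1^\pi}{1}.
\end{equation}
Combining~\eqref{eq:tele}--\eqref{eq:first}, we obtain
\[
V_1^\pi(s_1)-L\le6\beta_1\nsi{\phibar_1^\pi}{1}
+2\sum_{h=2}^H\beta_h\E_\pi\nsi{\phi_h(S_h,\pi)}{h}
+2\sqrt d\sum_{h=1}^{H-1}\beta_h\nsi{\phibar_h^\pi}{h}+8H\eps .
\]
Since $\phibar_1^\pi=\phi_1(s_1,\pi)$ and $6+2\sqrt d\le4+4\sqrt d$, the right side is
at most $\U(\pi)+8H\eps$. Lemma~\ref{lem:good} completes the proof of
Theorem~\ref{thm:main}.\qed

\section{Discussion}\label{sec:discussion}

We have shown that linear action values suffice to compete with every covered policy,
as long as each stage of the data supports some choice of actions at the states
reached from the previous stage. Trajectories have this property automatically.

Several questions remain open. We do not claim that Theorem~\ref{thm:main} is optimal
in $d$ and $H$. Its radius is $\Ot(dH)$, and one of its two terms carries a further
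factor $\sqrt d$, whereas the radius $\Ot(\sqrt{dH})$ suffices for a known behavior
policy. The algorithm needs an upper bound on $\eps$, just as \Pacle{} needs the
$\nu_h$. Finally, the witness policies are not of soft-max form, and we do not know
whether realizability for soft-max policies alone would be enough.

\appendix

\section{Additional Literature}\label{app:lit}

Sharper pessimistic bounds are known for linear contextual bandits~\cite{LMS22} and,
using variance information, for low-rank MDPs with well-conditioned
data~\cite{YDWW22,Xio22}. Lower bounds without closedness appear
in~\cite{WFK21,Zan21,FKSX22}. Trajectories do not remove the difficulty when only the
target policy or the optimal policy is realizable~\cite{JRSW24,LSW26}.

Two ingredients of \Apac{} have well-known relatives. First, pessimism relative to a
baseline is used in~\cite{LTT19,CXJA22}, and an elliptical penalty centered at a
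reference vector is used in~\cite{ZJJ23}. Second, the non-expansion~\eqref{eq:nonexp}
is the mechanism behind on-policy temporal-difference learning~\cite{TVR97}.
Kolter~\cite{Kol11} enforces a related matrix inequality by reweighting the data, and
Wang, Foster and Kakade~\cite{WFK21} assume covariance domination for the policy being
evaluated. Here a dominated policy is constructed from the data, and neither the
output nor the comparator needs to be dominated.

\section{Proof of Proposition~\ref{prop:linked}}\label{app:linked}

We use the following form of the matrix Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Let $v_1,\dots,v_m$ be i.i.d.\ vectors in the unit ball of $\R^d$, let
$\Lambda=\E v_1v_1^\top$, and let $\theta,t>0$. With probability at least
$1-2de^{-t}$,
\[
(1-e^{-\theta})m\Lambda-tI\ \preceq\ \theta\sum_jv_jv_j^\top\ \preceq\
(e^\theta-1)m\Lambda+tI .
\]
\end{lemma}
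\begin{proof}
Independent bounded symmetric random matrices $X_j$ satisfy
$\E\tr\exp(\sum_jX_j)\le\tr\exp(\sum_j\log\E e^{X_j})$ \cite[Lemma 3.4]{Tro12}. For
$\sigma=\pm\theta$, convexity gives
$e^{\sigma vv^\top}\preceq I+(e^\sigma-1)vv^\top$, so that
$\log\E e^{\sigma v_jv_j^\top}\preceq(e^\sigma-1)\Lambda$. Adding one deterministic
summand, we get $\E\tr\exp(\sigma\sum_jv_jv_j^\top-(e^\sigma-1)m\Lambda)\le d$. Apply
Markov's inequality for both signs.
\end{proof}

For part (a), any choice of the $z_i$ satisfies
$\lambda I+\sum_iz_iz_i^\top\preceq(\lambda+N)I\preceq(1+N/\lambda)\Sigma_h$. For part
(b), let $z_i$ be the feature of the next sample on the same trajectory. Distinct
indices $i\in I_{h-1}$ have distinct next samples in $I_h$, so the sum is dominated by
$\Sigma_h$.

For part (c), fix $h\ge2$. For each $i\in I_{h-1}$, draw an auxiliary action $a_i^+$
from the conditional law under $\mu_h$ of the action given the state $s_i^+$. Put
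$z_i=\phi_h(s_i^+,a_i^+)$. Then $(z_i)_{i\in I_{h-1}}$ and $(\phi_i)_{i\in I_h}$ are
i.i.d.\ samples of size $N$ from the same law. Apply Lemma~\ref{lem:chernoff} to both,
with $e^\theta=\kappa=1+1/H$ and $t=\log(4dH/\delta)$. Since
$e^\theta-1=\kappa(1-e^{-\theta})$ and $\theta\ge1/(2H)$, with probability at least
$1-\delta/H$,
\[
\sum_{i\in I_{h-1}}z_iz_i^\top
\preceq\kappa\sum_{i\in I_h}\phi_i\phi_i^\top+\frac{(\kappa+1)t}{\theta}I
\preceq\kappa^2\sum_{i\in I_h}\phi_i\phi_i^\top+6HtI .
\]
Finally, $6Ht\le2\lambda/H\le(\kappa^2-1)\lambda$. A union bound over $h$ completes the
proof.\qed

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

\paragraph{The anchor is Lipschitz in its matrix:}
Let $M,M'\succeq D^{-1}I$, and write $x=x_M(s)$ and $x'=x_{M'}(s)$. The optimality
conditions are $\ip{Mx}{x'-x}\ge0$ and $\ip{M'x'}{x-x'}\ge0$. Adding them gives
$\|x-x'\|_M^2\le\ip{(M-M')x'}{x'-x}$. Since $\|x'\|_2\le1$,
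\begin{equation}\label{eq:lip}
\|x_M(s)-x_{M'}(s)\|_2\le D\,\|M-M'\|_{\rm op}\qquad\text{for all }s .
\end{equation}

\paragraph{Covering number:}
Fix $b$, and change each of $w,v,M,J$ within its range by at most $\tau$, in the
Euclidean or operator norm. By~\eqref{eq:lip}, the anchor moves by at most $D\tau$.
The function~\eqref{eq:class} therefore changes by at most
$(7+5D^2)\tau\le12D^2\tau$ at every state.

The parameters lie in a ball of radius $D$ in a normed space of dimension at most
$4d^2$. Take a maximal $\tau$-separated subset of the parameter set, with
$\tau=1/(12D^2N)$. It yields a $(1/N)$-cover of $\Vc_h$ in the supremum norm, which is
contained in $\Vc_h$ and has at most $2(1+24D^3N)^{4d^2}$ elements.

Each of $d,H,N,B,\kappa^H,\lambda,\lambda^{-1}$ and $\iota$ is at most $e^\iota$, and
$\beta_1\le H\kappa^H\zeta$. For $c_0\ge1$, the logarithm of the size of the cover is
therefore at most $cd^2(\iota+\log c_0)$, where $c$ does not depend on $c_0$.

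\paragraph{Concentration:}
Fix $h$ and a function $F$ in the cover of $\Vc_{h+1}$. Since $|F|\le2$, the variable
$\eta_i(F)$ is, given $\mathcal F_i$, the sum of a centered $1$-sub-Gaussian and a
centered $2$-sub-Gaussian variable. It is thus $3$-sub-Gaussian. The self-normalized
inequality~\cite[Theorem 1]{APS11}, applied to the vectors
$\phi_i\mathbf 1\{h_i=h\}$, states that with probability at least $1-\delta'$,
\[
\Big\|\sum_{i\in I_h}\phi_i\eta_i(F)\Big\|_{\Sigma_h^{-1}}^2
\le9\log\frac{\det\Sigma_h}{\lambda^d}+18\log\frac1{\delta'}
\le9d\log\Big(1+\frac N\lambda\Big)+18\log\frac1{\delta'} .
\]
Take a union bound over $h$ and over the covers. Passing from a cover element to a
nearby member of $\Vc_{h+1}$ changes each $\eta_i$ by at most $2/N$. By~\eqref{eq:proj},
it changes the norm by at most $2$. Hence, with probability at least $1-\delta$, all
the norms in the definition of $\Good$ are at most $cd\sqrt{\iota+\log c_0}$. Since
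$\iota\ge1$, this is at most $c_0d\sqrt\iota$ when $c_0$ is large enough.\qed

\section{Proofs of the corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:both}}

Let $\underline V$ be the average, over the $T$ iterations of \Pacle, of the optimal
values of its critic's program. Lemmas 1 and 2 and Propositions 2 and 3
of~\cite{ZWB21} show that, with probability at least $1-\delta$, for all $\pi$,
\begin{gather*}
\underline V\le V_1^{\pi_{\rm P}}(s_1)+\sum_h\nu_h,\\
V_1^\pi(s_1)-\underline V\le2\sum_h\alpha_h\nsi{\phibar_h^\pi}{h}+\sum_h\nu_h
+cH\sqrt{\frac{\log|\A|}T},
\end{gather*}
where $\Sigma_h$ has ridge parameter one. Put $L'=\underline V-\sum_h\nu_h$. Return
$\pihat$ if the dataset is $\kappa$-linked and $L\ge L'$, and return $\pi_{\rm P}$
otherwise. On the intersection of the event above with that of
Theorem~\ref{thm:main}, the value of the returned policy is at least $L'$. If the
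dataset is $\kappa$-linked, it is also at least $L$. Both bounds follow.\qed

\subsection{Proof of Corollary~\ref{cor:conc}}

By Proposition~\ref{prop:linked} and Lemma~\ref{lem:good}, with probability at least
$1-2\delta$ the dataset is $\kappa$-linked and $\Good$ holds. Define
\[
f_h(s,a)=\min\{4,\,2\beta_h\nsi{\phi_h(s,a)}{h}\},\qquad
g_h(s)=\min\{4,\,2\beta_h\nsi{x_h(s)}{h}\}.
\]
The difference $\ip{\phi_h(s,a)}{w_h}-F_h(s)$ is at most $4$. By~\eqref{eq:loss}, it is
therefore at most $f_h(s,a)+g_h(s)$. Now~\eqref{eq:tele}, \eqref{eq:cert} and
Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
V_1^\pi(s_1)-V_1^{\pihat}(s_1)\le
\sqrt{C_\pi}\sum_h\Big\{\sqrt{\E_{\mu_h}f_h^2}+\sqrt{\E_{\mu_h}g_h^2}\Big\}+4H\eps .
\end{equation}

The corresponding empirical sums are small. By the definition of $\Sigma_h$ and by
Lemma~\ref{lem:anchor},
\[
\sum_{i\in I_h}f_h(s_i,a_i)^2\le4\beta_h^2d,\qquad
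\sum_{i\in I_{h-1}}g_h(s_i^+)^2\le4\kappa^2\beta_h^2d .
\]
In both sampling models, the pairs in the first sum are i.i.d.\ from $\mu_h$. For
$h\ge2$, the states in the second sum are i.i.d.\ from its state marginal.

For i.i.d.\ variables $X_i\in[0,16]$ we have
$\E e^{-X_i/16}\le e^{-\E X_i/32}$. Hence
$N\E X_1\le2\sum_iX_i+32\log(1/\delta')$ with probability at least $1-\delta'$. The
functions $f_h$ and $g_h$ have the forms $\min\{4,2\|J\phi_h\|_2\}$ and
$\min\{4,2\|Jx_M\|_2\}$, with $J$ and $M$ as in~\eqref{eq:class}. As in
Appendix~\ref{app:good}, these classes have $(1/N)$-covers of log-size at most
$cd^2\iota$. Moving to a cover element changes the square of a function by at most
$8/N$. A union bound shows that, with probability at least $1-\delta$,
\[
N\E_{\mu_h}f_h^2\le c(\beta_h^2d+d^2\iota)\le c\beta_h^2d\qquad\text{for all }h,
\]
and the same bound holds for $g_h$ when $h\ge2$. It holds for $g_1$ as well, because
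$g_1(s_1)\le f_1(s_1,a)$ for every $a$. Substitute these bounds into~\eqref{eq:cs}, and
use $\beta_h\le eH\zeta$ and $C_\pi\ge1$.\qed

\section{Proof of Theorem~\ref{thm:known}}\label{app:known}

\subsection{The algorithm}

Let $t=\log(10dH/\delta)$ and $\beta=c_1\sqrt{dH}\,t^{3/2}$, with $c_1$ a large
universal constant. Split the trajectories into a fold $\mathcal J_0$ of size $N/2$
and folds $\mathcal J_1,\dots,\mathcal J_H$ of size $N/(2H)$ each. Write $s_h^j$,
$r_h^j$ and $\phi_h^j$ for the state, reward and feature of trajectory $j$ at stage
$h$. Put
\[
\Gamma_h=I+\sum_{j\in\mathcal J_0}\phi_h^j(\phi_h^j)^\top,\qquad
\Gamma_h'=I+\sum_{j\in\mathcal J_h}\phi_h^j(\phi_h^j)^\top .
\]
For $h=H,\dots,1$, the critic returns $\what_h=\widehat u_h+\widehat v_h$, where
\[
\widehat u_h=\Gamma_h^{-1}\sum_{j\in\mathcal J_0}\phi_h^j\sum_{k\ge h}r_k^j,\qquad
\widehat v_h=(\Gamma_h')^{-1}\sum_{j\in\mathcal J_h}\phi_h^j\sum_{k>h}G_k(s_k^j).
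\]
The actor is~\eqref{eq:actor}, with the anchor $x_h(s)=\phi_h(s,\mu)$ and with
$(\beta,\Gamma_h)$ in place of $(\beta_h,\Sigma_h)$. Thus $G_h$ depends only on the
folds $\mathcal J_0,\mathcal J_h,\dots,\mathcal J_H$. The proof
of~\eqref{eq:sandwich} and~\eqref{eq:loss} applies unchanged after these
substitutions.

\subsection{Main argument}

\paragraph{Comparing covariances:}
Let $\Gamma$ be the regularized stage-$h$ covariance of a fold of size $N/k$, where
$k\ge2$, and let $\Lambda=\E_{\mu_h}\phi_h\phi_h^\top$. Lemma~\ref{lem:chernoff} with
$\theta=1$ gives $(1-e^{-1})(N/k)\Lambda\preceq t\Gamma$ and
$\Sigma_h\preceq(1+t)I+(e-1)N\Lambda$. Together these imply
$\Sigma_h\preceq(2+ek)t\Gamma\preceq4kt\Gamma$. Hence, with probability at least
$1-6dHe^{-t}$,
\begin{equation}\label{eq:cov}
\Gamma_h\preceq\Sigma_h\preceq8t\,\Gamma_h
\qquad\text{and}\qquad
\Sigma_h\preceq8Ht\,\Gamma_h'\qquad\text{for all }h .
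\end{equation}

\paragraph{The induction:}
Let $F_{H+1}=0$, and let $\mathcal E_{H+1}$ be the sure event. Suppose that $F_{h+1}$
is admissible on $\mathcal E_{h+1}$. On that event, let $w_h$ be the vector of least
norm with $\ip{\phi_h}{w_h}=\T_hF_{h+1}$. By Lemma~\ref{lem:witness}, it exists and
lies in $W_h$. Define $F_h$ by~\eqref{eq:F}, and set
\[
\mathcal E_h=\mathcal E_{h+1}\cap\{\|\what_h-w_h\|_{\Gamma_h}\le\beta\}.
\]
On $\mathcal E_h$, the function $F_h$ is admissible by~\eqref{eq:sandwich}. Note that
$\mathcal E_{h+1}$, $w_h$ and $G_{h+1},\dots,G_H$ do not depend on the fold
$\mathcal J_h$.

We bound the two regression errors conditionally on the stage-$h$ state-action pairs
of the relevant fold. In each case, if $\Gamma$ is the covariance of the fold and
$\xi_j$ are the noise variables, then every coordinate of
$\Gamma^{-1/2}\sum_j\phi_h^j\xi_j$ has the form $\sum_ja_j\xi_j$ with
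$\sum_ja_j^2\le1$. Let $w_h^\mu$, of norm at most one, represent $Q_h^\mu$.

\paragraph{Regression of the rewards:}
Along a trajectory of $\mu$ with observed rewards $R_k$, the noise is
\[
\sum_{k\ge h}R_k-Q_h^\mu(S_h,A_h)
=\sum_{k\ge h}\big[R_k+Q_{k+1}^\mu(S_{k+1},A_{k+1})-Q_k^\mu(S_k,A_k)\big],
\]
where $Q_{H+1}^\mu=0$. The summands are conditionally $2$-sub-Gaussian martingale
differences, so the noise is $2\sqrt H$-sub-Gaussian. A union bound over the $d$
coordinates shows that, with probability at least $1-2de^{-t}$,
\begin{equation}\label{eq:u}
\|\widehat u_h-w_h^\mu\|_{\Gamma_h}\le\sqrt{8dHt}+1 .
\end{equation}

\paragraph{Regression of the gains:}
Condition on the folds other than $\mathcal J_h$, and suppose that $\mathcal E_{h+1}$
holds. For $k>h$, the value $F_k(s)$ equals $G_k(s)$ plus the average of
$(\T_kF_{k+1})(s,\cdot)$ over the action of $\mu$ at $s$. Unrolling this identity
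gives
\begin{equation}\label{eq:tail}
\E_\mu\Big[\sum_{l\ge k}G_l(S_l)\ \Big|\ S_k=s\Big]=F_k(s)-V_k^\mu(s)\le2
\qquad\text{for all }s .
\end{equation}
In particular, $Z=\sum_{k>h}G_k(S_k)$ satisfies
$\E_\mu[Z\mid S_h,A_h]=\ip{\phi_h(S_h,A_h)}{w_h-w_h^\mu}$.

The tails of $Z$ do not grow with $H$, by the argument of Khasminskii's lemma. The
gains are nonnegative, so for every integer $p\ge1$,
\[
Z^p\le p!\sum_{h<k_1\le\dots\le k_p}G_{k_1}(S_{k_1})\cdots G_{k_p}(S_{k_p}).
\]
Condition on the history up to $S_{k_{p-1}}$, bound the sum over $k_p$
by~\eqref{eq:tail}, and repeat. This gives $\E_\mu[Z^p\mid S_h,A_h]\le p!\,2^p$, so the
centered variable has sub-exponential norm bounded by a universal constant.

For independent variables $\xi_j$ of this kind and $\sum_ja_j^2\le1$, Bernstein's
inequality~\cite[Theorem 2.8.2]{Ver18} gives $|\sum_ja_j\xi_j|\le ct$ with probability
at least $1-2e^{-t}$, since $t\ge1$. Hence, with conditional probability at least
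$1-2de^{-t}$,
\begin{equation}\label{eq:v}
\|\widehat v_h-(w_h-w_h^\mu)\|_{\Gamma_h'}\le c\sqrt d\,t+2 .
\end{equation}

\paragraph{Combining the pieces:}
For large $c_1$, the bounds~\eqref{eq:cov}, \eqref{eq:u} and~\eqref{eq:v} imply
$\|\what_h-w_h\|_{\Gamma_h}\le\beta$. A union bound over $h$ shows that
$\mathcal E_1$ and~\eqref{eq:cov} hold together with probability at least
$1-10dHe^{-t}=1-\delta$. On that event, \eqref{eq:tele} holds with $\eps=0$.
Using~\eqref{eq:sandwich} for $\pihat$ and~\eqref{eq:loss} for $\pi$, we get
\[
V_1^\pi(s_1)-V_1^{\pihat}(s_1)
\le2\beta\sum_h\E_\pi\|\phi_h(S_h,\pi)-\phi_h(S_h,\mu)\|_{\Gamma_h^{-1}}
\le2\beta\sqrt{8t}\;\U_\mu(\pi).\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In both constructions each stage has its own set of states, and $e_j$ denotes a
standard basis vector.

\subsection{Proof of part (a)}

\paragraph{MDP class and data collection:}
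Let $\A=\{0,1\}$. At stage one, both actions have feature $e_1$ and reward zero. Stage
two has three states $p,z,o$. All of its features equal $e_1$, except that
$\phi_2(p,1)=e_2$ and $\phi_2(z,1)=-e_2$. In the MDP $M^\pm$, the stage-two reward is
deterministic and equals $\ip{\phi_2}{\theta^\pm}$, where
\[
\theta^+=(-\tfrac14,\ \tfrac14),\qquad\theta^-=(-\tfrac14,\ -\tfrac34).
\]
The next state after stage one is uniform on $\{p,o\}$, with one exception: in $M^+$,
action $1$ leads to a state uniform on $\{p,z\}$. The behavior policy always plays
action $0$. The data therefore have the same law in both MDPs, and
$\Sigma_1=\Sigma_2=\mathrm{diag}(N+1,1)$.

\paragraph{Realizability:}
Stage two is linear by construction. In $M^+$, both actions at $z$ have reward $-1/4$,
as do both actions at $o$. Consider a policy that plays action $1$ at $p$ with
probability $q$. For both first actions,
\begin{equation}\label{eq:q}
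Q_1^\pi(s_1,a)=-\tfrac14\pm\tfrac q4\qquad\text{in }M^\pm .
\end{equation}
Thus Assumption~\ref{asm:lin} holds with $B=1$ and $\eps=0$.

\paragraph{Coverage and loss:}
In $M^+$, the policy that always plays $1$ is optimal, and it has $\phibar_1=e_1$ and
$\phibar_2=0$. In $M^-$, the policy $\mu$ is optimal, and it has
$\phibar_1=\phibar_2=e_1$. In both MDPs, $\phi_h(s,\mu)=e_1$ at every state. Since
$\nsi{e_1}{h}\le1/\sqrt N$, the two stated inequalities follow.

The expectation $\bar q$ of the probability $q$ chosen by an algorithm is the same in
both MDPs. By~\eqref{eq:q}, its expected suboptimality is $(1-\bar q)/4$ in $M^+$ and
$\bar q/4$ in $M^-$. One of these is at least $1/8$.\qed

\subsection{Proof of part (b)}

We use Assouad's method, as does the lower bound of~\cite{ZWB21}. The additional factor
$\sqrt H$ comes from spreading the signal over the whole episode.

\paragraph{MDP class and data collection:}
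Let $\tau=\frac12\sqrt{dH/N}$, so that $\tau\sqrt d\le1/2$. The MDPs are indexed by
$u\in\{\pm1\}^d$. There are two kinds of actions at $s_1$.
\begin{itemize}
\item A \emph{probe} $j\in[d]$ has feature $e_j$ and mean reward $\tau u_j/H$. It leads
to a chain on which, at each of the remaining stages, every action has this same
feature and mean reward.
\item A \emph{decision} $v\in\{\pm1\}^d$ has feature $v/\sqrt d$ and mean reward
$\tau\ip{u}{v}/\sqrt d$. It leads to a chain with zero features and zero mean rewards.
\end{itemize}
All rewards have independent standard Gaussian noise. For every policy,
$Q_h^\pi=\ip{\phi_h}{\frac{H-h+1}H\tau u}$, so Assumption~\ref{asm:lin} holds with
$B=1$ and $\eps=0$. The behavior policy picks a uniformly random probe. An optimal
policy $\pi^\star$ picks the decision $v=u$ and has value $\tau\sqrt d$.

\paragraph{Uncertainty:}
Only the first stage contributes to $\U_\mu(\pi^\star)$. The matrix $\Sigma_1$ is
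diagonal, with entries distributed as $1+\mathrm{Bin}(N,1/d)$, so
$\E\Sigma_1^{-1}\preceq(d/N)I$. The feature difference has Euclidean norm at most $2$.
Jensen's inequality gives $\E\,\U_\mu(\pi^\star)\le2\sqrt{d/N}$.

\paragraph{Reduction to testing:}
Let $y$ be the mean stage-one feature of the returned policy. Since $\|y\|_2\le1$, its
suboptimality is
\[
\tau\sqrt d\,\Big(1-\ip{u/\sqrt d}{y}\Big)
\ge\frac{\tau\sqrt d}2\,\big\|u/\sqrt d-y\big\|_2^2
\ge\frac{\tau}{2\sqrt d}\sum_{j=1}^d\mathbf 1\{u_jy_j\le0\}.
\]
If $u$ and $u'$ differ in one coordinate, the Kullback--Leibler divergence between the
laws of the data is
\[
\frac Nd\cdot H\cdot\frac12\Big(\frac{2\tau}H\Big)^2=\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly
random $u$, each indicator above therefore has expectation at least $1/4$. The average
suboptimality over the family is at least
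$\tau\sqrt d/8=\frac1{16}\sqrt{dH}\cdot\sqrt{d/N}$.\qed

\end{document}
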